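\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Denoising by Iterated Max-Min NN Operators]{Exact Denoising Rates for Iterated Max-Min Neural Network Operators with Ramp Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the exact order of the denoising error of a univariate iterated max-min neural network operator. It combines the ramp-activated operator and its conjugate symmetrically at all widths below $k$, and it coincides with the recursive median sieve of signal processing. We prove that it reduces independent Gaussian noise by a factor of order $k^{-\theta}$, where $\theta=0.3993\ldots$ is the Bray--Derrida exponent of one-dimensional coarsening. For $n$ samples of a bounded piecewise Lipschitz signal with separated jumps in Gaussian noise, the best worst-case mean squared error of this operator has order $n^{-2\theta/(1+\theta)}\approx n^{-0.571}$. With Durrmeyer means over disjoint cells as input, the order becomes $n^{-1/(2-\theta)}\approx n^{-0.625}$. A single max-min pass on the same inputs cannot do better than $n^{-1/2}$. We also find the threshold for recovering piecewise constant signals from balanced salt and pepper noise. The proofs rest on inequalities between renewal densities that survive every step of the iteration.
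\end{abstract}
\maketitle

\section{Introduction}

The neural network (NN) operators of Costarelli and Spigler \cite{CS} are built from the kernel $\phi_\sigma(x)=\frac12(\sigma(x+1)-\sigma(x-1))$ of a sigmoidal function $\sigma$. Aslan \cite{As} introduced their max-min form, which acts on data $y(j)$ by
\begin{equation}\label{F}
F_n^{(m)}(y;x)=\bigvee_{j}\,y(j)\wedge\frac{\phi_\sigma(nx-j)}{\bigvee_l\phi_\sigma(nx-l)} .
\end{equation}
The data are samples of a function in \cite{As}, Kantorovich means in \cite{ADE}, and Durrmeyer means in the paper of \c{S}ahin and Aslan \cite{SA}. A multivariate version appears in \cite{YSD}. The theorems in these papers concern signals without noise. The experiments in \cite{SA}, however, suggest that the Durrmeyer form is the best filter of the three. They also show how to treat impulses of both signs, by following $F_n^{(m)}$ with its conjugate $y\mapsto1-F_n^{(m)}(1-y)$.

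This leaves three questions. How much noise can repeated max-min passes remove? Do they handle jumps better than linear smoothing? How much do Durrmeyer means help? We answer them for the ramp activation and a symmetric way of alternating the operator with its conjugate.

For a ramp of width $k$, the operator \eqref{F} and its conjugate reduce to
\[
M_ky(i)=\bigvee_{l=0}^ky(i+l),\qquad M_k^*y(i)=\bigwedge_{l=0}^ky(i+l)
\]
(see Section \ref{s2}). We combine them and iterate with increasing widths:
\begin{equation}\label{R}
R_ky(i)=\big(R_ky(i-1)\vee M_k^*y(i)\big)\wedge M_ky(i),\qquad S_k=R_{k-1}\circ\cdots\circ R_1 ,
\end{equation}
with $S_1$ the identity. These are classical filters: $R_k$ is the recursive median of Nodes and Gallagher \cite{NG}, and $S_k$ is the recursive median sieve of Bangham, Ling and Young \cite{BLY}. The latter is a self-dual relative of the alternating sequential filters of mathematical morphology \cite{Se}. Output distributions have been studied for one recursive median \cite{AG} and for the related LULU smoothers \cite{CWJ,ABRW}. We know of no earlier determination of the noise level or the risk of the whole sieve.

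The answer depends on one number. Let $E_1(t)=\int_1^\infty e^{-tv}\,dv/v$, and let $\theta$ be the positive root of
\begin{equation}\label{theta}
\int_0^\infty t^{\theta-1}\mathcal G(t)\,dt=0,\qquad \mathcal G(t):=\sinh E_1(t)-e^{-t}\cosh E_1(t).
\end{equation}
Numerically $\theta=0.3993\ldots$; we prove, and use, only that $0.39<\theta<0.42$. Our main result, Theorem \ref{main}, concerns independent bits that equal $1$ with probability $(1+\eps)/2$. It states that $S_k$ turns the bias $\eps$ into a bias of order $\min\{1,\eps k^\theta\}$, uniformly in $\eps$ and $k$. For $\eps$ bounded away from $1$, it also gives upper and lower bounds for the probability of the minority value, both of the form
\[
C\exp\big(-c\,(k\eps^{1/\theta})^{\log2/\log3}\big).
\]
It follows that pure Gaussian noise is reduced to size $k^{-\theta}$, compared with $k^{-1/2}$ for an average. In return, the sieve hardly moves jumps. For $n$ samples of a bounded piecewise Lipschitz signal with separated jumps in Gaussian noise, the worst-case mean squared errors with the best parameters are as follows.

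\medskip
\begin{center}
\begin{tabular}{l|l|l}
Method & Order of the error & Reference\\\hline
running mean, running median & $n^{-1/2}$ & \cite{AD}\\
one max-min pass & at least $n^{-1/2}$ & Remark \ref{one}\\
$S_k$ on samples & $n^{-2\theta/(1+\theta)}\approx n^{-0.571}$ & Theorem \ref{gauss}\\
$S_k$ on Durrmeyer means & $n^{-1/(2-\theta)}\approx n^{-0.625}$ & Theorem \ref{gauss}
\end{tabular}
\end{center}
\medskip

\noindent The Durrmeyer means here are taken over disjoint cells. Thus iteration and Durrmeyer averaging each gain a power of $n$. Neither reaches the minimax order $n^{-2/3}$, which Arias-Castro and Donoho \cite{AD} attain with a two-scale median. Theorem \ref{salt} treats salt and pepper noise.

On each level set of the data, $S_k$ repeatedly erases the shortest runs. This is a lattice version of the coarsening model of Nagai and Kawasaki \cite{NK}. Its renewal structure, and the linearization of its symmetric case by $\operatorname{artanh}$, are known; see \cite{NK,BDG} and the rigorous treatment in \cite{GM}. The number $\theta$ is due to Bray and Derrida \cite{BD}, who found it as the growth exponent of an infinitesimal bias around the self-similar solution of the continuum equations. Balister, Bollob\'as, Lee and Narayanan \cite{BBLN} study which phase takes over when the two length distributions differ. For denoising we need quantitative estimates for the nonlinear, asymmetric evolution, uniform in the bias. The new tool is Lemma \ref{cone}, which turns that evolution into a recursion with a nonnegative kernel.

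\section{Preliminaries on Max-Min Operators and Runs}\label{s2}

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We write $U\asymp V$ if $cV\le U\le CV$.

Take the ramp $\sigma(x)=0\vee(\frac12+\frac xk)\wedge1$ and the point $nx=i+k/2$ in \eqref{F}. The normalized weights are at least $1/2$ for $i\le j\le i+k$ and vanish for all other $j$. Hence \eqref{F} equals $M_ky(i)$ for data in $[0,1/2]$. Maxima and minima commute with increasing changes of the grey scale, so this range is no restriction.

For a real sequence on $\Z$ we use the following solution of \eqref{R}:
\begin{equation}\label{closed}
R_ky(i)=\bigvee_{j\le i}\Big(M_k^*y(j)\wedge\bigwedge_{j<l\le i}M_ky(l)\Big).
\end{equation}
It shows that $S_k$ preserves order and that
\begin{equation}\label{thr}
\one_{\{S_ky>t\}}=S_k\one_{\{y>t\}}\qquad(t\in\mathbb R).
\end{equation}
The recursion \eqref{R} takes the median of three numbers. Hence $S_k(-y)=-S_ky$ if $y$ is constant on a left half-line.

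For $\omega\in\{0,1\}^\Z$ put $\omega_k=S_k\omega$. By \eqref{closed}, $\omega_{k+1}(i)$ is the value of $\omega_k$ on the last window $[j,j+k]$, $j\le i$, on which $\omega_k$ is constant. We call $\omega$ \emph{regular} if such a window exists for all $i$ and $k$. Sequences that are constant on a left half-line are regular, and regular sequences satisfy $S_k(1-\omega)=1-S_k\omega$. A \emph{run} is a maximal interval of constancy, and its first site is a \emph{wall}. A run of $\omega_k$ is \emph{long} if its length exceeds $k$, and \emph{short} otherwise.

\begin{lemma}\label{runs}
Let $\omega$ be regular.
\begin{enumerate}
\item[(a)] All runs of $\omega_k$ have length at least $k$. In passing to $\omega_{k+1}$, long runs keep their values, and each short run takes the value of the nearest long run on its left. In particular, no new walls appear.
\item[(b)] If $J$ is a finite run of $\omega_k$ and $\omega'=\omega$ on $J$, then $S_k\omega'=\omega_k$ on $J$.
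\item[(c)] Let $I$ be a finite interval, and let $I_k$ be the smallest interval containing the support of $S_k(\omega\one_I)$. Then $I_{k+1}\subset I_k$ and $S_k(\omega\one_I)=\omega_k\one_{I_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constant windows of $k+1$ sites are exactly those inside long runs. So every wall of $\omega_{k+1}$ starts a long run of $\omega_k$, and (a) follows.

For (b), duality and monotonicity reduce the claim to a $1$-run $J=[x,x')$ and $\omega'=\omega\one_J$. We show that $S_l\omega'=\omega_l\one_J$ for $l\le k$. Suppose this holds for some $l<k$. By (a), $\omega_l=1$ on $[x,x+l]$ and $\omega_l=0$ on $[x',x'+l)$. The sequences $\omega_l$ and $\omega_l\one_J$ therefore agree on each window starting in $J$, and the first of these windows is constant. So their images under $R_l$ agree on $J$. The image of $\omega_l\one_J$ vanishes outside $J$.

For (c), suppose that $S_k(\omega\one_I)=\omega_k\one_{I_k}=:\tilde\omega$. If $\tilde\omega$ has no window of ones, then $R_k\tilde\omega=0$. Otherwise let its first and last such windows start at $x$ and $x'$, and let the next window of zeros start at $x''$. Then $I_{k+1}=[x,x'')\subset I_k$. Windows starting in $[x,x']$ lie in $I_k$, so $R_k\tilde\omega=\omega_{k+1}$ on $[x,x']$. Since $\omega_k\ge\tilde\omega$, neither sequence has a window of zeros starting in $(x',x'')$, and both images equal $1$ there.
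\end{proof}

\section{Iterated Max-Min Operators on Random Signals}

Let the $\omega(i)$, $i\in\Z$, be independent bits with $\PP(\omega(i)=1)=p=(1+\eps)/2$, where $0\le\eps<1$, and let $q=1-p$. We study
\[
u_k=\PP(\omega_k(0)=0),\qquad \mu_k=1-2u_k .
\]
Let $\rho_k$ be the probability that a $1$-run of $\omega_k$ starts at $0$. The probability for a $0$-run is the same. By Lemma \ref{runs}(a), $\rho_k\le\min\{\frac14,\frac1{2k}\}$ and $k\rho_k\le u_k$.

Let $A_k(z)$ and $B_k(z)$ be the probability generating functions of the lengths of the $1$-runs and $0$-runs of $\omega_k$. We write $U[x]$ for the coefficient of $z^x$ in a series $U$, and put
\[
a_k=A_k[k],\qquad b_k=B_k[k],\qquad d_k=b_k-a_k,\qquad \beta_k=\frac{1-b_k}{1-a_k}.
\]
When $k$ is fixed we omit it, mark stage $k+1$ by a prime, and write $w=z^k$.

\begin{lemma}\label{renew}
Almost surely $\omega$ is regular. Each $\omega_k$ is a stationary alternating renewal process, and
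\begin{gather}
A'=\beta\,\frac{A-aw}{1-bwA},\qquad B'=\frac1\beta\,\frac{B-bw}{1-awB},\label{AB}\\
\rho'=\rho\,\frac{(1-a)(1-b)}{1-ab},\qquad \mu'=\mu+\frac{2k\rho}{1-ab}\,d.\label{rhomu}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that $\omega_k$ is such a process and that its run lengths are unbounded, as is true for $k=1$. Whether a wall survives depends only on the runs to its left and on whether the run it starts is long. Condition on a surviving wall that starts a $1$-run, and on everything to its left. The runs to its right are then independent, the first being conditioned to be long. The new run consists of this long run, followed by pairs made of a short $0$-run and an arbitrary $1$-run, up to the first long $0$-run. Its generating function is
\[
\frac{A-aw}{1-a}\sum_{j\ge0}(bwA)^j(1-b),
\]
whatever happened on the left. The same argument applies to $0$-runs. This proves the renewal property and \eqref{AB}, and the new lengths are again unbounded.

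Let $\ell_A,\ell_B$ be the mean lengths. Differentiating \eqref{AB} at $z=1$ gives
\[
\ell_A'=\frac{(1-ab)\ell_A+kd}{(1-a)(1-b)},\qquad \ell_B'=\frac{(1-ab)\ell_B-kd}{(1-a)(1-b)} .
\]
Since $\rho=1/(\ell_A+\ell_B)$ and $\mu=\rho(\ell_A-\ell_B)$, we get \eqref{rhomu}.
\end{proof}

We pass to the renewal series
\[
X=\frac A{1-AB},\qquad Y=\frac B{1-AB},\qquad W=\frac{AB}{1-AB}.
\]
For example, $X[x]$ is the probability that a $0$-run starts at $x$, given that a $1$-run starts at $0$. We have $X[x]=A[x]$ and $Y[x]=B[x]$ for $x<3k$. Also $W[x]=0$ for $x<2k$, and $W[2k]=ab$.

\begin{lemma}\label{cone}
At every stage $k$,
\begin{equation}\label{eqcone}
X[x]\ge\rho,\quad Y[x]\ge\rho\quad(x\ge k),\qquad W[x]\le\rho\quad(x\ge0).
\end{equation}
In particular, $ab\le\rho$.
\end{lemma}

\begin{proof}
For $k=1$ we have $\rho=pq$, and all three coefficients equal $pq$ when $x\ge2$. Also $X[1]=q$, $Y[1]=p$ and $W[1]=0$.

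Assume \eqref{eqcone} at stage $k$. By \eqref{AB},
\[
1-A'B'=\frac{(1-abw^2)(1-AB)}{(1-bwA)(1-awB)},
\]
and therefore
\begin{equation}\label{XYW}
\begin{aligned}
(1-abw^2)X'&=\beta\big(X-aw(1+2W)+a^2w^2Y\big),\\
(1-abw^2)Y'&=\beta^{-1}\big(Y-bw(1+2W)+b^2w^2X\big),\\
(1-abw^2)W'&=W-w(aY+bX)+abw^2(1+W).
\end{aligned}
\end{equation}
We compare coefficients and use induction on $x$. For $x\le2k$ we have $W'[x]=0$. For $x>2k$,
\[
W'[x]\le ab\rho'+\rho(1-a-b+ab)=\rho'.
\]
Next,
\begin{equation}\label{near}
X'[x]=\beta X[x],\qquad Y'[x]=\beta^{-1}Y[x]\qquad(k<x<3k),
\end{equation}
and $X'[3k]=\beta(X[3k]-a^2b)$. Since $ab\le\rho$, for $k<x\le3k$ we get
\[
X'[x]\ge\beta\rho(1-a)=\rho(1-b)\ge\rho'.
\]
For $x>3k$ we get $X'[x]\ge ab\rho'+\beta\rho(1-a)^2=\rho'$. The proof for $Y'$ is symmetric.
\end{proof}

The bias is carried by the difference $H=Y-X$.

\begin{lemma}\label{kernel}
We have $H'=H+dG$, where $G$ is defined by
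\begin{equation}\label{G}
(1-abw^2)G=\frac{Y+bw^2X}{1-b}+\frac{X+aw^2Y}{1-a}-\frac{(1-ab)\,w(1+2W)}{(1-a)(1-b)} .
\end{equation}
The series $G$ starts with $G[k]=-1$, and
\[
G[x]\ge2\rho\quad(k<x<3k),\qquad G[x]\ge0\quad(x\ge3k).
\]
The coefficients of $H$ are nonnegative, vanish for $x<k$, and have sum $\mu$. Moreover $H[k]=d$.
\end{lemma}

\begin{proof}
Subtract the first line of \eqref{XYW} from the second, and use
\begin{gather*}
\beta^{-1}-1=b\beta^{-1}-a=\frac d{1-b},\qquad 1-\beta=b-a\beta=\frac d{1-a},\\
b\beta^{-1}-a\beta=\frac{d(1-ab)}{(1-a)(1-b)}.
\end{gather*}
This gives $H'=H+dG$. The statements on $G[x]$ for $x<3k$ can be read from \eqref{G} and \eqref{eqcone}. For $x\ge3k$, the coefficient of $z^x$ on the right of \eqref{G} is at least
\[
\rho\Big(\frac{1+b}{1-b}+\frac{1+a}{1-a}-\frac{2(1-ab)}{(1-a)(1-b)}\Big)=0 .
\]
For $x=3k$, the bounds $X[3k],Y[3k]\ge ab$ show that it is at least
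\[
2ab\Big(\frac1{1-b}+\frac1{1-a}-\frac{1-ab}{(1-a)(1-b)}\Big)=2ab .
\]
Hence $G[3k]\ge2ab+abG[k]\ge0$, and $G[x]\ge abG[x-2k]\ge0$ for $x>3k$.

Finally, $H_1=\eps z$ and $H_k[k]=d_k$, so nonnegativity follows by induction on $k$. As $z\uparrow1$, $H=(B-A)/(1-AB)$ tends to $\rho(\ell_A-\ell_B)=\mu$.
\end{proof}

In particular $0\le d_k\le\mu_k$, and \eqref{rhomu} gives
\begin{equation}\label{step}
\mu_k\le\mu_{k+1}\le\mu_k+\tfrac43d_k\le3\mu_k .
\end{equation}

We mark the case $\eps=0$ by a circle. We always couple the inputs so that $\omega^\circ\le\omega$; then $\omega_k^\circ\le\omega_k$. Let $\Lambda_k$ be the length of the run of $\omega_k$ containing $0$.

\begin{lemma}\label{crit}
We have $\rho_k^\circ\asymp1/k$ and, uniformly in $t>0$,
\begin{equation}\label{tanh}
A_k^\circ(e^{-t/k})=\tanh\big(\tfrac12E_1(t)\big)+O(1/k).
\end{equation}
For every $0\le\eps<1$,
\begin{gather}
\PP(\omega_k(0)=0,\ \Lambda_k\ge x)\le Ce^{-cx/k},\label{tail}\\
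k\rho_k\ge\frac{c\,u_k}{\log(e/u_k)},\qquad \PP(\omega_k(0)=0,\ \Lambda_k<3k)\ge cu_k^4 .\label{urho}
\end{gather}
\end{lemma}

\begin{proof}
For $\eps=0$ we have $A=B$, and \eqref{AB} says that $\operatorname{artanh}A'=\operatorname{artanh}A-\operatorname{artanh}(aw)$. Since $A_1^\circ=z/(2-z)$ and $A_k^\circ=O(z^k)$,
\[
2\sum_{j\ge1}\operatorname{artanh}(a_j^\circ z^j)=\log\frac1{1-z},\qquad
\operatorname{artanh}A_k^\circ=\sum_{j\ge k}\operatorname{artanh}(a_j^\circ z^j).
\]
All coefficients are nonnegative, so these identities hold for $0\le z<1$. The first gives $a_j^\circ\le1/(2j)$, and then
\[
0\le\frac1j-2a_j^\circ\le\sum_{3\le l\le j}\Big(\frac l{2j}\Big)^l=O(j^{-3}).
\]
The second now gives \eqref{tanh} by comparison of a sum with an integral. By \eqref{rhomu}, $\rho_k^\circ=\frac14\prod_{j<k}(1-a_j^\circ)/(1+a_j^\circ)\asymp1/k$.

From $B=Y-BW$ and \eqref{eqcone} we get $B[x]\ge\rho\sum_{l\ge x}B[l]$ for $x\ge k$. Hence $\sum_{l\ge x}B[l]\le(1-\rho)^{x-k}$. Since
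\[
\PP(\omega_k(0)=0,\ \Lambda_k=x)=\rho xB[x],
\]
this proves \eqref{tail} for $\eps=0$. The general case follows because each $0$-run of $\omega_k$ lies in a $0$-run of $\omega_k^\circ$.

Thus $u_k\le\rho_kx+Ce^{-cx/k}$ for all $x>0$. Taking for $x$ a large multiple of $k\log(e/u_k)$ proves the first part of \eqref{urho}. The probability in the second part is at least $2(k\rho_k)^2$, since $B[x]=Y[x]\ge\rho$ for $k\le x<3k$.
\end{proof}

\section{Quantitative Estimates}

We first locate the exponent.

\begin{lemma}\label{root}
Equation \eqref{theta} has exactly one positive root, and $0.39<\theta<0.42$.
\end{lemma}

\begin{proof}
By \eqref{G} and \eqref{tanh}, $G_k^\circ(e^{-t/k})\to\mathcal G(t)$ for $t>0$. Lemma \ref{kernel} and the continuity theorem for Laplace transforms give a positive measure $\nu$ on $[1,\infty)$ with
\[
\mathcal G(t)+e^{-t}=\int e^{-tv}\,\nu(dv).
\]
Equation \eqref{theta} becomes $\int v^{-\theta}\nu(dv)=1$.

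Expanding $\sinh$ and $\cosh$ in powers of $E_1$ shows that $\nu(dv)=dv/v$ on $[1,3)$. If $\gamma$ is Euler's constant, then $E_1(t)=-\gamma-\log t+t+O(t^2)$, and so
\[
\mathcal G(t)=\tfrac12e^{-\gamma}-\big(e^\gamma-\tfrac14e^{-\gamma}\big)t+O(t^2).
\]
The restriction of $\nu$ to $[3,\infty)$ therefore has mass $1+\frac12e^{-\gamma}-\log3=0.1821\ldots$ and first moment $e^\gamma-\frac14e^{-\gamma}-1=0.6407\ldots$. For $\alpha>0$, using Jensen's inequality on the left,
\[
\frac{1-3^{-\alpha}}\alpha+0.182\cdot3.52^{-\alpha}\le\int v^{-\alpha}\nu(dv)\le\frac{1-3^{-\alpha}}\alpha+0.183\cdot3^{-\alpha}.
\]
The left side exceeds $1$ at $\alpha=0.39$, and the right side is less than $1$ at $\alpha=0.42$. The integral is continuous and strictly decreasing in $\alpha$.
\end{proof}

The next lemma shows that $\sum_xH_k[x]x^{-\theta}$ is almost conserved while the bias is small.

\begin{lemma}\label{almost}
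Let $\eps>0$ and $\eta=\mu_k+k^{-1/2}$. Then
\[
\Big|\sum_xG_k[x]\,(x/k)^{-\theta}\Big|\le C\eta^{\theta/4}.
\]
\end{lemma}

\begin{proof}
All $d_j$ are positive, because $d_1=\eps$ and $d_{j+1}\ge2\rho_jd_j$. Comparing $H'=H+dG$ with \eqref{rhomu} gives $\sum_xG[x]=2k\rho/(1-ab)\le4/3$. Hence $|G(e^{-t/k})|\le3e^{-t}$, and $\mathcal G$ obeys the same bound by the preceding proof. By \eqref{theta}, the sum to be estimated equals
\begin{equation}\label{mellin}
\frac1{\Gamma(\theta)}\int_0^\infty\big(G(e^{-t/k})-\mathcal G(t)\big)t^{\theta-1}\,dt .
\end{equation}
We may thus assume that $\eta$ is small.

At any given site, $\omega_k$ and $\omega_k^\circ$ differ with probability $\mu/2$. As runs have length at least $k$, we have $k\rho=\PP(\omega_k(0)=0,\,\omega_k(k)=1)$. Hence $|k\rho-k\rho^\circ|\le\mu$. For the same reason, the event that $\omega_k=1$ on $[0,x]$ is decided by at most $x/k+2$ fixed sites. Its probability $Q(x)$ therefore satisfies $|Q(x)-Q^\circ(x)|\le(x/k+2)\mu$. Since $Q(x)=\rho\sum_l(l-x)_+A[l]$,
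\[
\rho z(1-A(z))=(1-z)Q(0)-(1-z)^2\sum_{x\ge0}Q(x)z^x .
\]
Take $z=e^{-t/k}$ with $0<t\le k$. Using $k\rho^\circ\asymp1$, we obtain $|A(z)-A^\circ(z)|\le C\mu(1+t)$. The same holds for $B$. Moreover $a,b\le\eta$, because $ab\le1/(2k)$ and $0\le b-a\le\mu$.

Put $T=\tanh(\frac12E_1(t))$, so that $1-T^2\ge c\min\{t,1\}$. For $\eta^{1/4}\le t\le\eta^{-1/4}$, both $A(z)$ and $B(z)$ are within $C\eta^{3/4}$ of $T$, by \eqref{tanh}. In this range \eqref{G} yields
\[
G(z)=\frac{A+B-e^{-t}(1+AB)+O(\eta)}{1-AB}=\frac{2T-e^{-t}(1+T^2)}{1-T^2}+O(\eta^{1/4}).
\]
The last fraction is $\mathcal G(t)$. This range contributes $O(\eta^{(1-\theta)/4})$ to \eqref{mellin}, and the remaining values of $t$ contribute $O(\eta^{\theta/4})$. Since $\theta<1/2$, the proof is complete.
\end{proof}

From now on,
\[
\xi=\eps^{-1/\theta},\qquad\kappa=\frac{\log2}{\log3}.
\]

\begin{theorem}\label{main}
For all $k\ge1$ and $0<\eps<1$ the following hold.
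\begin{enumerate}
\item[(i)] $\mu_k\asymp\min\{1,\eps k^\theta\}$.
\item[(ii)] $u_k\le C\exp(-c(k/\xi)^\kappa)$.
\item[(iii)] If $\eps\le\eps_0<1$, then $u_k\ge c\exp(-C(k/\xi)^\kappa)$, with constants depending on $\eps_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: proof of (i).} Let $\delta_0\le1/2$ be a small constant, and suppose that $\mu_K\le\delta_0$. Define $1=k_0<\dots<k_r=K$ by $k_{i-1}=\lceil k_i/2\rceil$, so that $k_i\asymp2^i$. Put
\[
J_i=\sum_xH_{k_i}[x]\,x^{-\theta},\qquad \Sigma_i=\sum_{k_{i-1}\le j<k_i}d_j .
\]
Then $J_0=\eps$ and $2^{i\theta}J_i\le C\mu_{k_i}$.

If $k_{i-1}\le j<k_i\le x<\frac32k_i$, then $G_j[x]\ge2\rho_j\ge c2^{-i}$ by Lemma \ref{kernel} and \eqref{urho}. So $H_{k_i}[x]\ge c2^{-i}\Sigma_i$ for these $x$, and hence $\Sigma_i\le C2^{i\theta}J_i$. Lemma \ref{almost} and \eqref{step} now give
\begin{equation}\label{Jrec}
\Big|\frac{J_{i-1}}{J_i}-1\Big|\le e_i:=C\big(\mu_{k_i}+2^{-i/2}\big)^{\theta/4},\qquad \mu_{k_i}-\mu_{k_{i-1}}\le C2^{i\theta}J_i .
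\end{equation}
Fix $\delta_0$ and $i_0$ so that $e_i\le1/10$ for $i>i_0$. Since $1.1<2^{\theta/2}$, we have $J_l\le C2^{(i-l)\theta/2}J_i$ for $l\le i\le r$. Summing the second inequality in \eqref{Jrec}, we obtain
\[
\mu_{k_i}\le C2^{i\theta}J_i\le C2^{-(r-i)\theta/2}\,2^{r\theta}J_r\le C2^{-(r-i)\theta/2}.
\]
Thus $\sum_ie_i\le C$, and so $J_r\asymp J_{\min\{r,i_0\}}$. For $i\le i_0$ we have $J_i\ge c\eps$ by \eqref{Jrec} and $J_i\le C\eps$ by \eqref{step}. We have proved that
\[
\mu_K\asymp K^\theta J_r\asymp\eps K^\theta\qquad\text{whenever }\mu_K\le\delta_0 .
\]
If $\eps\le\delta_0$, there is consequently a last such $K$. By \eqref{step} it satisfies $\mu_K\ge\delta_0/3$, so $K\asymp\xi$. Since $\mu_k$ is nondecreasing, (i) follows. If $\eps>\delta_0$, then (i) is immediate.

\smallskip
\emph{Step 2: for each $\delta>0$ there is $C_\delta$ such that $u_k\le\delta$ for $k\ge C_\delta\xi$.} By (i), $\mu_k\ge c_0>0$ for $k\ge\xi$. As long as $u_k>\delta$, \eqref{urho} gives $k\rho_k\ge c_\delta$, and hence $\ell_B\le k/c_\delta$. For $x\ge k$, Lemma \ref{cone} gives
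\[
H[x]\le Y[x]-\rho\le Y[x]-(BW)[x]=B[x].
\]
By Markov's inequality there is an integer $L=L(\delta)$ such that $\sum_{x<Lk}H_k[x]\ge c_0/2$ whenever $k\ge\xi$ and $u_k>\delta$. Also $d_x=H_x[x]\ge H_k[x]$ for $x\ge k$. If $u_{Lk}>\delta$, then \eqref{rhomu} implies $\mu_{Lk}-\mu_k\ge c_\delta c_0$. Since $\mu\le1$, this can happen for only boundedly many of the values $k=L^i\lceil\xi\rceil$.

\smallskip
\emph{Step 3: proof of (ii).} Fix a small $\delta$ and the stage $k=\lceil C_\delta\xi\rceil$, so that $u=u_k\le\delta$. We make a Peierls-type count of the ways in which long $0$-runs can form later.

Call each $0$-run of $\omega_k$ a \emph{cluster} of height $0$. Suppose two clusters of heights at most $h$ and lengths $x_1,x_2$ are separated by a gap of length $1\le g\le x_1\wedge x_2$. Then we call their convex hull a cluster of height at most $h+1$. A $0$-run of $\omega_{j+1}$ consists of $0$-runs of $\omega_j$, each of length at least $j$, separated by gaps of length $j$. Hence every $0$-run of $\omega_K$, $K\ge k$, is a cluster.

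Let $P_h(x)$ be the probability that $[0,x)$ is a cluster of height at most $h$, given that a $0$-run starts at $0$. The renewal property gives $P_0(x)=B[x]$ and
\[
P_{h+1}(x)\le B[x]+\sum_{\substack{x_1+g+x_2=x\\ g\le x_1\wedge x_2}}P_h(x_1)X[g]P_h(x_2).
\]
We need two estimates. First, $XB=W$, and $B$ gives mass at least $1/2$ to $[0,2\ell_B]$. Since $\rho\ell_B=u$, Lemma \ref{cone} gives
\[
\sum_{g\le x}X[g]\le2\rho(x+2\ell_B)\le6ux/k\qquad(x\ge k).
\]
Second, $(2x_1+x_2)^\kappa\le x_1^\kappa+x_2^\kappa$ for $x_1\le x_2$. Indeed, equality holds at $x_2=x_1$, and $(2x_1+x_2)^\kappa-x_2^\kappa$ decreases in $x_2$. It follows that
\[
\Psi_h:=\sum_xP_h(x)\,\frac xk\,e^{(x/k)^\kappa}\qquad\text{satisfies}\qquad \Psi_{h+1}\le\Psi_0+18u\Psi_h^2 .
\]
By H\"older's inequality, \eqref{tail} and \eqref{urho},
\[
u\Psi_0=\frac u{k\rho}\,\EE\big[e^{(\Lambda_k/k)^\kappa};\ \omega_k(0)=0\big]\le Cu^{3/4}\log(e/u).
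\]
Choose $\delta$ so that this is at most $1/72$. Then $\Psi_h\le2\Psi_0$ for all $h$, and for $K\ge k$,
\[
u_K\le\rho\lim_{h\to\infty}\sum_{x\ge K}xP_h(x)\le2k\rho\Psi_0\,e^{-(K/k)^\kappa}\le e^{-(K/k)^\kappa}.
\]
As $k\asymp\xi$, this proves (ii).

\smallskip
\emph{Step 4: proof of (iii).} Let $k$ be arbitrary and $k\le x<3k$. Iterating \eqref{near} and using $\beta_j\le1$, we find
\[
a_x\le A_k[x],\qquad \rho_xb_x=\rho_kY_k[x]\prod_{j=k}^{x-1}\frac{(1-a_j)^2}{1-a_jb_j}.
\]
Thus $\sum_{k\le j<3k}a_j\le1$. Also $a_j^2\le a_jb_j\le1/4$, so $1-a_j\ge4^{-a_j}$. Consequently
\[
\rho_x-\rho_{x+1}\ge\rho_xb_x\ge\rho_k^2/16,
\]
and summation gives $\rho_{3k-h}\ge h\rho_k^2/16$ for $1\le h\le k$.

We may assume $\eps_0\ge1/2$. Let $l_0$ be the last index with $\mu_{l_0}\le\eps_0$. Then $l_0\ge c\xi$ by (i), and $l_0\rho_{l_0}\ge c$ by \eqref{urho}. Set $l_{i+1}=3l_i-\lceil2^{-i}l_i\rceil$. We have $l_{i+1}\ge2l_i$, and hence also $l_i\ge c3^i\xi$. The numbers $v_i=l_i\rho_{l_i}$ satisfy $v_{i+1}\ge2^{-i-3}v_i^2$, so $v_i\ge\exp(-C2^i)$. Given $k$, take the least $i$ with $l_i\ge k$. Then $u_k\ge u_{l_i}\ge v_i$ and $2^i\le C(1+(k/\xi)^\kappa)$, which proves (iii).
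\end{proof}

To handle jumps we need a version that assumes nothing about the data outside an interval. Its second term shows that the outside is felt only to a depth of order $\xi$, however large $k$ is.

\begin{theorem}\label{local}
Let $0<\eps<1$, and let $I$ be a finite interval with $|I|\ge2k$. Let $\zeta$ be a random binary sequence whose entries in $I$ are independent and equal $1$ with probability at least $(1+\eps)/2$. If $i\in I$ has distance $r$ from $\Z\setminus I$, then
\[
\PP(S_k\zeta(i)=0)\le u_k+C\exp\big(-c(r/\xi)^{\kappa/2}\big).
\]
\end{theorem}

\begin{proof}
Write $I=[1,L]$, and couple so that $\zeta\ge\omega\one_I$. By Lemma \ref{runs}(c), the probability is at most $u_k+\PP(i\notin I_k)$. We may assume $r\ge8\xi$. Put $x=\lfloor r/4\rfloor$ and $j=\min\{k,\lceil\sqrt{x\xi}\,\rceil\}$.

If an interval of $x$ sites contains no $1$-run of $\omega_j^\circ$, then it meets at most three runs. At least a third of its sites then lie in runs of length at least $x/3$. By \eqref{tail}, symmetry and Markov's inequality, this has probability at most $Ce^{-cx/j}$. Apply this to $[1,x]$ and $[L+1-x,L]$. By Lemma \ref{runs}(b) and monotonicity,
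\[
I_j\supset[x,L+1-x]\ni i
\]
except with probability $C\exp(-c\sqrt{x/\xi})$. If $j=k$ we are done.

Suppose that $j<k$, that this inclusion holds, and that $I_k\ne I_j$. Let $l\ge j$ be the first index with $I_{l+1}\ne I_l$. Then the first or the last $1$-run of $\omega_l\one_{I_l}$ is short. It is not all of $I_l$, because $|I_l|>L/2\ge k$. So $\omega_l$ has a wall among the first or the last $x+l$ sites of $I$. If $2^hj\le l<2^{h+1}j$, this is also a wall of $\omega_{2^hj}$. By Theorem \ref{main}(ii), the probability of such a wall is at most
\[
4\sum_{h\ge0}(x+2^{h+1}j)\rho_{2^hj}\le C\sqrt{x/\xi}\,\sum_{h\ge0}u_{2^hj}\le C\exp\big(-c(x/\xi)^{\kappa/2}\big).\qedhere
\]
\end{proof}

\section{Applications}

Fix $0<\lambda\le1/4$ and $0<s\le1$. Let $\mathcal F$ be the class of functions $f:[0,1)\to[0,1]$ for which $[0,1)$ splits into intervals of length at least $\lambda$, called \emph{pieces}, on each of which $|f(x)-f(x')|\le|x-x'|^s$. Finite data are extended to $\Z$ by the value $1/2$.

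\medskip
\noindent\textbf{Gaussian noise.} We observe $y(i)=f(i/n)+Z_i$ for $0\le i<n$, where the $Z_i$ are independent standard normal variables. Let $\chi$ lie between two positive constants on $[0,1)$ and vanish elsewhere. For $1\le N\le n$, the Durrmeyer means of the observations are
\begin{equation}\label{dur}
\bar y(j)=\frac{\sum_i\chi(Ni/n-j)\,y(i)}{\sum_i\chi(Ni/n-j)}\qquad(0\le j<N).
\end{equation}
They are independent and Gaussian, with variances of order $\tau^2:=N/n$. For $N=n$ they are the samples themselves. Define
\[
\hat f_{N,k}(x)=0\vee S_k\bar y(\lfloor Nx\rfloor)\wedge1,\qquad
\mathcal R_n(N,k)=\sup_{f\in\mathcal F}\EE\|\hat f_{N,k}-f\|_2^2 .
\]

\begin{theorem}\label{gauss}
If $N\le n$ and $1\le k\le\lambda N/8$, then
\begin{equation}\label{risk}
\mathcal R_n(N,k)\asymp\frac1N+\frac Nn\,k^{-2\theta}+\Big(\frac kN\Big)^{2s},
\end{equation}
with constants depending only on $\lambda,s,\chi$. For $s=1$ and $n\to\infty$,
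\[
\inf_k\mathcal R_n(n,k)\asymp n^{-2\theta/(1+\theta)},\qquad \inf_{N,k}\mathcal R_n(N,k)\asymp n^{-1/(2-\theta)} .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} The cells $[j/N,(j+1)/N)$ that meet two pieces contribute at most $C/N$. Let $P$ be the set of indices of the cells inside one piece, so that $|P|\ge2k$. Fix $i\in P$ and a point $x$ in the $i$th cell, and put $r=\min\{k,\operatorname{dist}(i,\Z\setminus P)\}$. Choose an interval $I\subset P$ of $2k$ or $2k+1$ sites that contains $P\cap[i-k,i+k]$. For $j\in I$ we have $|\EE\bar y(j)-f(x)|\le\Delta:=(3k/N)^s$.

Let $\pi(t)=\PP(|\hat f_{N,k}(x)-f(x)|>\Delta+t)$. Apply Theorem \ref{local} to the indicator of $\{\bar y>f(x)-\Delta-t\}$ with $\eps=c\min\{t/\tau,1\}$, and argue in the same way for $-\bar y$. By \eqref{thr} and Theorem \ref{main}(ii),
\begin{equation}\label{pi}
\pi(t)\le C\exp\Big(-c\big(r^\theta\min\{t/\tau,1\}\big)^{\kappa/(2\theta)}\Big).
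\end{equation}
The mean squared error at $x$ is at most $2\Delta^2+4\int_0^1t\pi(t)\,dt$. By \eqref{pi}, the range $t\le\tau$ contributes at most $C\tau^2r^{-2\theta}$. Each value $r<k$ occurs at most twice in a piece, and $\theta<1/2$. The integral of this contribution over $x$ is therefore at most $C\tau^2k^{-2\theta}$.

The range $t>\tau$ contributes at most $C\exp(-cr^{\kappa/2})$. Its integral over the cells with $r<k$ is at most $C/N$. If $r=k$, we also use that a run of ones covering $I$ is never erased, which gives $\pi(t)\le Ck\exp(-ct^2/\tau^2)$. Taking the geometric mean with \eqref{pi}, we get
\[
\int_\tau^1t\pi(t)\,dt\le C\tau^2\sqrt k\,\exp(-ck^{\kappa/2})\le C\tau^2k^{-2\theta}.
\]

\emph{Lower bound.} A unit jump at the midpoint of a cell gives squared error at least $1/(4N)$, since $\hat f_{N,k}$ is constant on cells.

Next let $f\equiv1/2$ and $t=c_1\tau k^{-\theta}$. On $[0,N)$, the indicator of $\{\bar y>1/2-t\}$ is dominated by a sequence $\omega$ with bias $\eps=Cc_1k^{-\theta}$. For small $c_1$, Theorem \ref{main}(i) gives $u_k\ge1/4$. Let $3k\le i<N-3k$. By \eqref{urho}, with probability at least $c$ the site $i$ lies in a $0$-run of $\omega_k$ contained in $[0,N)$. On this event, Lemma \ref{runs}(b), monotonicity and \eqref{thr} give $S_k\bar y(i)\le1/2-t$. So the risk is at least $c\tau^2k^{-2\theta}$.

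Finally, all runs of all level sets of $S_k\bar y$ have length at least $k$. Thus $S_k\bar y$ is monotone on any $k+1$ consecutive sites, and $\hat f_{N,k}$ is monotone on every interval of length $h=\min\{k/N,1\}$. The function $\frac12+ch^s\cos(2\pi x/h)$ belongs to $\mathcal F$ for small $c$. On each period, its squared $L^2$ distance from the monotone functions is at least $ch^{2s+1}$. So the risk is at least $ch^{2s}$, and \eqref{risk} is proved.

The last bound holds for every $k$, so values $k>\lambda N/8$ give a risk bounded below. Let $s=1$. For $N=n$, the order of \eqref{risk} is smallest at $k\asymp n^{1/(1+\theta)}$. In general, if all three terms are at most $\delta$, then $N\ge1/\delta$ and $k\le N\sqrt\delta$, whence
\[
\delta\ge N^{1-2\theta}\delta^{-\theta}/n\ge\delta^{\theta-1}/n .
\]
Thus $\delta\ge n^{-1/(2-\theta)}$. This order is attained at $N\asymp n^{1/(2-\theta)}$ and $k\asymp\sqrt N$.
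\end{proof}

\begin{remark}\label{one}
For every $N\le n$ and every activation for which it is defined, the single pass $F_N^{(m)}(\bar y;\cdot)$ has worst-case risk at least $cn^{-1/2}$ on $\mathcal F$. Indeed, at each $x$ one of the weights in \eqref{F} equals $1$. The output is then at least $\bar y(j)\wedge1$ for a deterministic $j$, which gives risk at least $cN/n$ for $f\equiv1/2$. On the other hand, there are two unit steps with jumps $c/N$ apart whose means \eqref{dur}, for the same noise, differ by at most $1/2$. (If $n/N$ is bounded, put both jumps between the same two sample points.) The two outputs then differ by at most $1/2$, so one of the steps has risk at least $c/N$.
\end{remark}

\noindent\textbf{Salt and pepper noise.} Let $f\in\mathcal F$ be constant on each piece, with values in $(0,1)$. Independently for $0\le i<n$, let $y(i)$ equal $f(i/n)$ with probability $\eps$, and equal each of $0$ and $1$ with probability $(1-\eps)/2$. Let $\mathcal E$ be the expected number of sites $0\le i<n$ at which $S_ky(i)\ne f(i/n)$.

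\begin{theorem}\label{salt}
Let $0<\eps\le\eps_0<1$ and $1\le k\le\lambda n/8$. Then
\[
cn\exp\big(-C(k/\xi)^\kappa\big)\le\mathcal E\le Cn\exp\big(-c(k/\xi)^\kappa\big)+C\xi ,
\]
with constants depending only on $\lambda$ and $\eps_0$. In particular, within this range of parameters, $\mathcal E/n\to0$ if and only if $\eps k^\theta\to\infty$.
\end{theorem}

\begin{proof}
Let $I$ be the set of sample sites in a piece on which $f=v$. On $I$, the indicators of $\{y\ge v\}$ are independent bits with bias $\eps$, and so are those of $\{y\le v\}$. As $y$ takes finitely many values, \eqref{thr} and duality apply to both level sets. Summing Theorem \ref{local} over $i\in I$ bounds the expected number of errors in $I$ by $2|I|u_k+C\xi$. Theorem \ref{main}(ii) gives the upper bound.

At least $\lambda n/4$ sites of $I$ have distance at least $3k$ from its complement. By Lemma \ref{runs}(b) and \eqref{urho}, each of them is wrong with probability at least $cu_k^4$. Theorem \ref{main}(iii) gives the lower bound. The last assertion follows because $\xi/n\le\xi/k$.
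\end{proof}

For example, let the noise density $1-\eps$ be any fixed number in $(0,1)$. To keep the expected number of wrong samples bounded as $n\to\infty$, a width $k$ of order $(\log n)^{\log3/\log2}$ is necessary and sufficient.

\section{Concluding Remarks}

For the iteration \eqref{R}, the noise level, the bound on the displacement of jumps and the threshold for impulse noise are all governed by $\theta$. Theorem \ref{gauss} also shows that averaging before the max-min passes, whose benefit was observed numerically in \cite{SA}, changes the exponent of the risk.

Our proofs use the renewal structure of the level sets. They do not cover general sigmoidal activations, overlapping kernels $\chi$ such as the Cauchy kernel used in \cite{SA}, or several variables. They also use self-duality, so they do not cover the alternating sequential filter made of plain openings and closings. We expect that filter to have the same exponent around a shifted quantile, but we have not proved this.

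\end{document}
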